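# Tropical Convolution over Abelian Groups of Large Rank, Cap Sets, and Delta-modular ILP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite Abelian group $G$ of order $N$ and functions $\alpha,\beta\colon G\to\mathbb R\cup\{+\infty\}$, we consider the tropical convolution
$$(\alpha\star\beta)(g)=\min_{x+y=g}\bigl(\alpha(x)+\beta(y)\bigr).$$
It is the main step of the known dynamic programs for $\Delta$-modular integer linear programming (ILP) in bounded codimension. We turn the polynomial method behind the cap set theorem into a deterministic convolution algorithm that only adds and compares the input values. It takes

- $O(N^{1.894})$ operations for $G=\mathbb Z_2^r$ (the $(\min,+)$ XOR convolution) and $O(N^{1.899})$ for $G=\mathbb Z_3^r$;
- $O(N^2/1.05^{\,r})$ operations for every Abelian group of rank $r$, without fast matrix multiplication.

For comparison, the best exponents we know for ordinary sequences are $1.99985$ (deterministic) and $1.9602$ (randomized). Our method does not improve the ordinary case, but it reduces all Abelian groups to it: an exponent $2-\varepsilon$ for sequences gives the exponent $2-\varepsilon/30$ for every finite Abelian group. The bounds carry over to Gomory's group problem and to ILP with a fixed number of equations and a group constraint. They also give exact soft-decision decoding of the Hamming code of length $n$ in $O(n^{1.894})$ operations.

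**Keywords:** Tropical Convolution, Group Ring, Cap Sets, Representative Sets, Integer Programming, Bounded Sub-determinants

## 1 Introduction

We begin with the two problems studied in this paper.

**Definition 1.** Let $G$ be a finite Abelian group of order $N$, given by a basis, and let $\alpha,\beta\colon G\to\mathbb R\cup\{+\infty\}$. The *tropical convolution problem over $G$* asks for all the values
$$(\alpha\star\beta)(g)=\min\{\alpha(x)+\beta(y)\colon x+y=g\},\qquad g\in G,$$
and for a minimizing pair, called a *witness*, of each finite value. The *ordinary* problem of length $L$ is the same problem for functions on $\mathbb Z$ that are infinite outside $\{0,\dots,L-1\}$.

**Definition 2.** Let $A\in\mathbb Z^{k\times n}$ have rank $k$, and let $b\in\mathbb Z^k$, $c\in\mathbb Z^n$, and $g_0,\dots,g_n\in G$. The *generalized ILP problem of codimension $k$* is
$$c^\top x\to\max,\qquad Ax=b,\qquad \sum_{i=1}^n x_i g_i=g_0,\qquad x\in\mathbb Z^n_{\ge0}.\tag{Gen-ILP}$$
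Its *LP relaxation* is obtained by dropping integrality and the group constraint. We write $\Delta$ for the largest absolute value of a $k\times k$ minor of $A$, and put $\Delta=1$ if $k=0$.

Our bounds depend on the following parameters of the group.

**Definition 3.** The *rank* $r$ of $G$ is the least number of its generators. Equivalently, it is the largest $r$ such that $G$ contains $\mathbb Z_p^r$ for some prime $p$. The *exponent* $m$ of $G$ is the largest order of an element. Thus $2^r\le N\le m^r$.

**Remark 1.** Groups of large rank are what distinguishes ILP in the canonical form from ILP in the standard form. A standard-form problem with $k$ equations leads only to convolutions over groups of rank at most $k$. A canonical-form problem, with $n$ variables and $n+k$ inequalities, is equivalent to (Gen-ILP) with a group given by the Smith normal form of its matrix [2, Lemma 4]. Under this equivalence, $\Delta N$ is the largest absolute value of a rank-order minor of that matrix, and $r$ is the number of its invariant factors greater than $1$. So $r$ can be as large as $\log_2N$, even for $k=0$.

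K. Jansen & L. Rohwedder [3] reduced standard-form ILP with few equations to the ordinary tropical convolution. M. Cherniavskii, D. Gribanov, D. Malyshev & P. Pardalos [1] extended this approach to $\Delta$-modular problems in both forms, and its dependence on $k$ was later improved in [4]. To handle the groups that arise, the paper [1] solves the problem of Definition 1 with
$$N^2/2^{\Omega(\sqrt{\log N})}\tag{1}$$
operations, by a reduction to the $(\min,+)$ matrix product. Its conditional lower bound, however, comes from the ordinary convolution. This leaves open whether the groups of Remark 1 make convolution harder than it is for sequences.

Recently, J. Alman & V. Vassilevska Williams [5] computed the $(\min,+)$ product of $n\times n$ matrices in truly subcubic time. Their bounds are $O(n^{2.9995})$ deterministically for polynomially bounded integers, and $O(n^{2.998})$ in expectation for reals. Combined with the reduction of [1], this gives an exponent slightly below $2$ for every Abelian group. Related consequences for 3SUM over Abelian groups and for subset convolution appear in [7, 8]. For the ordinary convolution, the best bounds we know are those recorded in [6]:
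$$\widetilde O(L^{1.99985})\ \text{ deterministic},\qquad \widetilde O(L^{1.9602})\ \text{ randomized},\tag{2}$$
up to factors polynomial in the bit length. The first comes from work of Chan, Itakura, Ma & Yu. The second is due to Zhou and builds on a 3SUM algorithm of Wang.

We show, by an unrelated method, that large rank makes convolution easier: every unit of rank saves a constant factor. For a prime power $q$, put
$$\lambda_q=\min_{1/8\le\tau\le1}\ \tau^{-1/3}\cdot\frac1q\sum_{i=0}^{q-1}\tau^{i/(q-1)},\qquad \sigma_q=2\log_q(1/\lambda_q).\tag{3}$$
Let $\omega\in(2,3]$ be any number such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ field operations. One may take $\omega=2.372$ [18].

**Theorem 1.** *The tropical convolution over a finite Abelian group $G$ of order $N\ge2$, rank $r$, and exponent $m$ can be computed deterministically within the following bounds.*

1. *For every $G$, it takes $O(N^2/1.05^{\,r})$ operations, and hence $O(N^{2-0.07/\log_2m})$. No fast matrix multiplication is used.*
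2. *For $G=\mathbb Z_q^r$ with a fixed prime power $q$, it takes $O(N^{e_q}\log N)$ operations, where*
$$e_q=2-\frac{\sigma_q}{\omega-1+\sigma_q}.$$
*In particular, it takes $O(N^{1.894})$ operations for $q=2$ and $O(N^{1.899})$ for $q=3$.*

The proof is given in Section 5. Groups of small rank embed cheaply into the integers, so Theorem 1 answers the question above, up to a constant factor in the saved exponent.

**Theorem 2.** *Let $0<\varepsilon\le1$. If the ordinary tropical convolution of length $L$ can be computed with $O(L^{2-\varepsilon})$ operations, then the tropical convolution over every Abelian group of order $N$ can be computed with $O(N^{2-\varepsilon/30})$ operations. The reduction is deterministic and does not change the input values.*

For ILP we obtain the following. Here $T_{\rm LP}$ is the cost of finding an optimal vertex of the relaxation, which is linear in $n$ for fixed $k$ [23].

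**Theorem 3.** *Fix $k\ge0$, and suppose that the LP relaxation of (Gen-ILP) has an optimal solution. Then (Gen-ILP) can be solved with*
$$T_{\rm LP}+O_k\bigl((n+C)\cdot\log(2n\Delta N)\bigr)$$
*operations, where $C=(\Delta N)^2/1.05^{\,r}$. For $G=\mathbb Z_2^r$, one can take $C=\Delta^2N^{1.894}$. If the hypothesis of Theorem 2 holds for a deterministic algorithm, one can take $C=(\Delta N)^{2-\varepsilon/30}$.*

Theorems 2 and 3 are deduced from Theorem 1 in Section 3.

### 1.1 Summary of the Results and Related Work

Table 1 compares Theorem 1 with the earlier bounds. The new exponents in it are smaller than any we know for tropical convolution over an infinite family of groups. Theorem 1 gives a polynomial saving only when $r=\Omega(\log N)$.

*Table 1. Bounds for tropical convolution.*

| Reference | Domain | Operations | Remark |
|---|---|---|---|
| Cherniavskii et al. [1] | any $G$ | $N^2/2^{\Omega(\sqrt{\log N})}$ | deterministic |
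| [1] with [5] | any $G$ | $N^{2-\delta/4}$ | $3-\delta$ is a $(\min,+)$ product exponent |
| see [6] | sequences | $N^{1.99985}$ | deterministic |
| see [6] | sequences | $N^{1.9602}$ | randomized, integer values |
| **this work** | any $G$ | $N^2/1.05^{\,r}$ | deterministic, real values, $\omega=3$ |
| **this work** | $\mathbb Z_2^r$ | $N^{1.925}$ | deterministic, real values, $\omega=3$ |
| **this work** | $\mathbb Z_2^r$ | $N^{1.894}$ | deterministic, real values |
| **this work** | $\mathbb Z_3^r$ | $N^{1.899}$ | deterministic, real values |

The proof draws on several known ideas.

- The dimension count, and with it the constant $\lambda_q$, comes from the cap set theorem of E. Croot, V. Lev & P. Pach [9] and J. Ellenberg & D. Gijswijt [10]. It was extended to groups of bounded exponent by J. Blasiak et al. [11].
- The use of zero products in a group ring, together with extreme elements of ordered supports, is due to F. Petrov [12]. A related argument for slice rank was given by W. Sawin & T. Tao [13].
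- The closest statement we know is due to J. Ellenberg [14]. It says that every sumset $S+T$ in $\mathbb F_q^r$ equals $(S'+T)\cup(S+T')$ for some subsets $S'\subseteq S$ and $T'\subseteq T$ of exponentially small density in $\mathbb F_q^r$. It involves no weights and is not an algorithmic result.
- Minimum-weight bases are used to prune dynamic programs in the method of representative sets [15, 16].

What we add is a way to use these tools when the output values are still unknown. We assign a *level* to each input position and compute the convolution in stages, in increasing order of the total level. We prove that the outputs that can change at a stage lie in a small set, and that this set is determined by the previous stage (Lemma 5).

### 1.2 Limits of the Method

Our algorithm discards candidates by looking only at sorted orders. For this kind of pruning, a saving of the form $2^{\Theta(r)}$ is the best possible.

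To state this, fix linear orders $\prec_1,\prec_2,\prec_3$ on $G$ and consider the triples $(x,y,g)$ with $x+y=g$. Call such a triple *undominated* if no other such triple $(x',y',g')$ satisfies $x'\preceq_1x$, $y'\preceq_2y$, and $g'\preceq_3g$. Let $\Pi(G)$ be the largest number of undominated triples over all choices of the orders.

**Proposition 1.** *For every finite Abelian group, $N^2/2^r\le\Pi(G)=O(N^2/1.11^{\,r})$. For $G=\mathbb Z_2^r$, we have $N^{\log_23}\le\Pi(G)=O(N^{1.837})$.*

The proof is in Appendix A. The proposition is not a lower bound for general algorithms.

### 1.3 Proof Sketch of Theorem 1

Take $G=\mathbb Z_2^r$ and sort it by $\alpha$. Say that $x$ has level at least $j$ if the value at $x$ of every polynomial of degree less than $j$ is determined by its values at the earlier points. Whatever the order is, at most $\sum_{i\le j}\binom ri$ points have level at most $j$. Define the levels for $\beta$ in the same way.

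The indicator of $x+y=g$ is a polynomial of degree $r$. It follows that, for any third order, a triple whose three levels add up to more than $r$ is dominated. In every remaining triple, two of the levels add up to at most $2r/3$. There are only about $\binom r{r/3}^2\approx N^{1.837}$ such pairs.

Two difficulties remain. First, the natural third order is the decreasing order of the output, which we do not know. We show that the output of the previous stage can be used instead. Second, computing the levels takes about $N^\omega$ operations, which is too much. We therefore compute them inside the cosets of a subgroup, and choose the size of the subgroup to balance the two costs.

### 1.4 Complexity Model

We count as one operation an addition or comparison of values, an arithmetic operation on $O(\log N)$-bit integers, a group operation, and an access to an array indexed by $G$. A group operation can be simulated with $O(\log N)$ word operations. For (Gen-ILP), arithmetic on rationals whose length is polynomial in the length of an input entry and in $\log(2nN)$ also has unit cost, as in [1].

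The numerical exponents in Theorem 1(2) are rounded up, so they absorb any fixed power of $\log N$.

## 2 Applications

### 2.1 The Case $k=0$ and Gomory's Group Problem

Given real costs $w\ge0$, the group problem of R. Gomory [19] is
$$w^\top x\to\min,\qquad\sum_{i=1}^nx_ig_i=g_0,\qquad x\in\mathbb Z^n_{\ge0}.\tag{Group-Min}$$
Gomory's dynamic program takes $O(nN)$ operations. The next bound, like Theorem 3, is therefore of interest when there are many variables. An example is the master problem, in which every nonzero element of $G$ has its own variable.

**Corollary 1.** *The optimal values of (Group-Min) for all $g_0\in G$, and an optimal solution for one given feasible $g_0$, can be found with $O(n+N^2\log N/1.05^{\,r})$ operations. For $G=\mathbb Z_2^r$, $O(n+N^{1.894})$ operations suffice.*

*Proof.* Put $f_0(0)=0$ and $f_0(g)=\min\{w_i\colon g_i=g\}$ for $g\neq0$, and let $f_{j+1}=f_j\star f_j$. Then $f_j(g)$ is the least cost of writing $g$ as a sum of at most $2^j$ generators. A shortest path in the Cayley graph can be chosen with fewer than $N$ arcs, so $\lceil\log_2N\rceil$ convolutions suffice. Apply Theorem 1.

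To recover a solution, give $g_0$ multiplicity one in the last table, and pass the multiplicities down along the witnesses. This costs $O(N)$ operations per table. ∎

### 2.2 The Case $G=\mathbb Z_2^r$ and Soft-Decision Decoding

Let $P\in\mathbb F_2^{r\times n}$ be a parity-check matrix, whose columns are given as elements of $\mathbb Z_2^r$. Maximum-likelihood soft-decision decoding asks for a vector $x\in\{0,1\}^n$ with $Px=0$ that minimizes $\sum_ia_ix_i$, where the $a_i$ are real log-likelihood ratios. The trellis algorithm of J. Wolf [20] takes $O(n2^r)$ operations, which is quadratic for Hamming codes. Dominance rules that shorten the search were studied by J. Snyders [21].

**Corollary 2.** *This problem can be solved exactly with $O(n+2^{1.894\,r})$ operations. For the binary Hamming code of length $n=2^r-1$, the bound is $O(n^{1.894})$.*

*Proof.* Put $y_i=1$ if $a_i<0$, and $y_i=0$ otherwise. For $z=x\oplus y$, the objective equals $\sum_i|a_i|z_i$ up to an additive constant, and the constraint is $Pz=Py$. This is (Group-Min) over $\mathbb Z_2^r$, because reducing a solution modulo $2$ does not increase its cost. ∎

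## 3 Connection of the Problems and the Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $G=\mathbb Z_{n_1}\oplus\dots\oplus\mathbb Z_{n_r}$. Send an element $x$ with coordinates $0\le x_i<n_i$ to the integer
$$\iota(x)=\sum_{i=1}^r x_i\prod_{j<i}(2n_j).$$
No carries occur in the mixed-radix sum $\iota(x)+\iota(y)$, so this sum determines $x+y$. Hence one ordinary convolution of length $2^rN$, followed by one pass over its output, solves the problem. The cost is $O(4^rN^{2-\varepsilon})$.

If $r\le\frac{29}{60}\varepsilon\log_2N$, this cost is $O(N^{2-\varepsilon/30})$. Otherwise, $1.05^{\,r}\ge2^{0.07r}\ge N^{\varepsilon/30}$, and we use Theorem 1(1). ∎

The next lemma is a version of the dynamic program of [3, 1] for fixed $k$. We include a proof in order to make the preprocessing nearly linear in $n$.

**Lemma 1.** *Under the assumptions of Theorem 3, (Gen-ILP) reduces to $\rho=O_k(\log(2n\Delta N))$ tropical convolutions over a group $H\oplus G$ with $|H|\le(12k+1)^k\Delta$. The reduction takes $T_{\rm LP}+O_k(\rho(n+\Delta N))$ further operations.*

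*Proof.* **Choice of a norm.** Start with any nonsingular $k\times k$ submatrix $B$ of $A$. While some entry of $B^{-1}A$ exceeds $2$ in absolute value, exchange the corresponding columns. Each exchange more than doubles $|\det B|$, so there are at most $\log_2\Delta$ exchanges. In the end, every column of $A$ has length at most $2$ in the norm $\|u\|=\|B^{-1}u\|_\infty$, and
$$|\det B|\le\Delta\le\bar\Delta:=2^kk!\,|\det B|.$$

**Proximity.** We use the argument of Cook et al. [22]. Let $v$ be an optimal vertex of the relaxation. Suppose that (Gen-ILP) is feasible, and let $z$ be an optimal solution that minimizes $\|z-v\|_1$. Write $z-v=\sum_j\xi_jd_j$ as a nonnegative combination of at most $n$ primitive integer circuits of $A$ that are sign-compatible with $z-v$. By Cramer's rule, $\|d_j\|_1\le(k+1)\Delta$.

Suppose that $\xi_j\ge N$ for some $j$. Then $v+Nd_j$ and $z-Nd_j$ lie coordinatewise between $v$ and $z$, so both are nonnegative. The optimality of $v$ gives $c^\top d_j\le0$. Since $Ng=0$ for all $g\in G$, the vector $z-Nd_j$ satisfies the group constraint. It is therefore an optimal solution closer to $v$, a contradiction. Thus
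$$\|z-v\|_1\le\chi:=(k+1)nN\bar\Delta.$$

Put $y_i=\max\{0,\lceil v_i\rceil-\chi\}$. Then $z\ge y$. Since $v$ has at most $k$ nonzero coordinates, $\|z-y\|_1\le(k+1)\chi$. Shift the variables by $y$, keeping the names $b$ and $g_0$ for the new right-hand sides. Add a dummy variable with zero column, zero group element, and zero cost. Now some optimal solution is a multiset of exactly $2^\rho$ columns, where $\rho=1+\lceil\log_2((k+1)\chi)\rceil$.

**Halving.** Take any multiset of $2s$ columns, pair them up, and let $a_1,\dots,a_s$ be the differences within the pairs. Then $\|a_j\|\le4$. A vertex of the polytope $\{\xi\in[-1,1]^s\colon\sum_j\xi_ja_j=0\}$ has at most $k$ coordinates different from $\pm1$. Rounding them to the nearest sign splits the multiset into two halves of size $s$. The sum of each half is within distance $2k$ of half of the total sum.

Split the optimal multiset recursively in this way. By induction, the sum of every part of size $2^i$ lies in
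$$W_i=\{u\in\mathbb Z^k\colon\|u-2^{i-\rho}b\|\le4k\}.$$

**Dynamic program.** For $u\in W_0$ and $g\in G$, let $F_0(u,g)$ be the least $-c_j$ over the variables with $(A_{*j},g_j)=(u,g)$. For $i\ge1$ and $u\in W_i$, put
$$F_i(u,g)=\min\bigl\{F_{i-1}(u',g')+F_{i-1}(u'',g'')\colon u',u''\in W_{i-1},\ u'+u''=u,\ g'+g''=g\bigr\}.$$
Every finite entry is the cost of an actual multiset of columns, and the recursive splitting above is among the candidates. Hence $-F_\rho(b,g_0)$ is the optimum of the shifted problem, and $F_\rho(b,g_0)=+\infty$ if the problem is infeasible.

Let $H=\mathbb Z^k/(12k+1)B\mathbb Z^k$. A basis of $H$ is obtained from the Smith normal form of $B$. Nonzero vectors of the lattice $(12k+1)B\mathbb Z^k$ have norm greater than $12k$. So each $W_i$ embeds into $H$, and it can be listed by finding the representative of each class nearest to $2^{i-\rho}b$.

For $u',u''\in W_{i-1}$ and $u\in W_i$, we have $\|u'+u''-u\|\le12k$. Therefore, $u'+u''=u$ holds in $H$ only if it holds in $\mathbb Z^k$. Consequently, $F_i$ can be read from one convolution over $H\oplus G$, in which $F_{i-1}$ is extended by $+\infty$. A solution is recovered as in Corollary 1. ∎

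*Proof of Theorem 3.* A convolution over $H\oplus G$ splits into $|H|^2$ convolutions over $G$, one for each pair of cosets of $G$. Lemma 1 and Theorem 1 now give the first two values of $C$. For the third value, apply Theorem 2 to $H\oplus G$. ∎

## 4 Group Ring and Levels

Throughout this section, $q$ is a power of a prime $p$, and $G$ has a given subgroup
$$K=\langle\kappa_1\rangle\oplus\dots\oplus\langle\kappa_t\rangle\cong\mathbb Z_q^t,\qquad t\ge1.$$

### 4.1 A Filtration of the Group Ring

Let $R=\mathbb F_p[G]$. It has the basis $\{[g]\colon g\in G\}$ and the multiplication $[x][y]=[x+y]$. Put $u_i=[\kappa_i]-[0]$. In characteristic $p$, we have $u_i^q=[q\kappa_i]-[0]=0$.

Let $h$ run over a fixed set of representatives of the cosets of $K$. For $\nu\in\{0,\dots,q-1\}^t$, write $u^\nu=\prod_iu_i^{\nu_i}$ and $|\nu|=\sum_i\nu_i$. For $0\le x_i<q$, the binomial theorem gives
$$\Bigl[h+\sum_ix_i\kappa_i\Bigr]=[h]\prod_i\bigl([0]+u_i\bigr)^{x_i}=\sum_\nu\ \prod_i\binom{x_i}{\nu_i}\cdot[h]u^\nu.\tag{4}$$
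So the $N$ elements $[h]u^\nu$ span $R$, and hence they form a basis of $R$.

Let $I$ be the ideal generated by $u_1,\dots,u_t$, and put $J_j=I^{(q-1)j}$, with $J_0=R$. Since $u_i^q=0$, the ideal $J_j$ is spanned by the elements $[h]u^\nu$ with $|\nu|\ge(q-1)j$. In particular,
$$J_iJ_j\subseteq J_{i+j},\qquad J_j=0\ \text{ for } j>t.\tag{5}$$
The ring automorphism $\mu\mapsto\bar\mu$ defined by $[g]\mapsto[-g]$ preserves every $J_j$, because $\bar u_i=-[-\kappa_i]u_i$.

For $j\ge0$, put $D_j=\dim R/J_{j+1}$.

**Lemma 2.** *If $i,j\ge0$ and $i+j\le2t/3$, then $D_iD_j\le64\,\lambda_q^{2t}N^2$. Moreover, $\lambda_q\le(27/32)^{1/3}$ for every $q$.*

*Proof.* Let $\tau\in[1/8,1]$ attain the minimum in (3). If $|\nu|<(q-1)(j+1)$, then $\tau^{|\nu|/(q-1)-j-1}\ge1$. Therefore,
$$D_j\le\frac N{q^t}\sum_\nu\tau^{|\nu|/(q-1)-j-1}=N\tau^{-j-1}\bigl(\tau^{1/3}\lambda_q\bigr)^t\le8N\lambda_q^t\,\tau^{t/3-j}.$$
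Multiplying the bounds for $i$ and $j$ proves the first claim, since $\tau^{2t/3-i-j}\le1$.

By convexity, $2^{-s}\le1-s/2$ for $s\in[0,1]$. The numbers $i/(q-1)$, for $0\le i<q$, have mean $1/2$. Taking $\tau=1/2$ in (3) thus gives $\lambda_q\le2^{1/3}\cdot3/4=(27/32)^{1/3}$. ∎

### 4.2 Levels of an Ordered Group

Let $v_j(g)$ denote the image of $[g]$ in $R/J_j$.

**Definition 4.** Let $\prec$ be a linear order on $G$. The *level* $\ell(x)$ of an element $x$ is the largest $j\ge0$ such that
$$v_j(x)\in\operatorname{span}\{v_j(x')\colon x'\prec x\}.\tag{6}$$

Condition (6) holds for $j=0$, since $R/J_0=0$. It fails for $j>t$, since then $R/J_j=R$. If it holds for $j$, then it holds for all smaller indices. Thus $0\le\ell(x)\le t$, and (6) holds exactly for $j\le\ell(x)$.

**Lemma 3.** *For every linear order $\prec$ on $G$, the following statements hold.*

1. *At most $D_j$ elements have level at most $j$.*
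2. *For each $x\in G$, the ideal $J_{\ell(x)}$ contains an element $\mu_x=[x]+\sum_{x'}a_{x'}[x']$, where every $x'$ in the sum satisfies $x'\prec x$ and $\ell(x')<\ell(x)$.*
3. *Given the ordered list of elements and an index $j\le t$, the set $\{x\colon\ell(x)\le j\}$ can be computed with $O(Nq^{(\omega-1)t})$ operations.*

*Proof.* Scan the vectors $v_j(x)$ in the order $\prec$, and keep those that are not in the span of their predecessors. By definition, the kept elements form the set $S_j=\{x\colon\ell(x)<j\}$. Their vectors are linearly independent in $R/J_j$. Applying this to $j+1$ proves the first statement.

Every vector that is not kept is a linear combination of earlier *kept* vectors. For $j=\ell(x)$, the vector $v_j(x)$ is not kept. The corresponding linear relation is the second statement.

For the third statement, note that $R/J_{j+1}$ is a direct sum of subspaces indexed by the cosets of $K$. By (4), the vector $v_{j+1}(x)$ lies in the subspace of the coset of $x$. So the scan can be performed in each coset separately.

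Within one coset, we need the lexicographically first row basis of a matrix with $q^t$ rows and at most $q^t$ columns. Its entries are the products $\prod_i\binom{x_i}{\nu_i}\bmod p$. They are entries of a Kronecker power of the Pascal matrix and can be tabulated with $O(q^{2t})$ operations. The first row basis, also called the row rank profile, of a matrix with at most $M$ rows and columns can be found deterministically with $O(M^\omega)$ field operations [17]. For $\omega=3$, this is plain Gaussian elimination. Since there are $N/q^t$ cosets, the claim follows. ∎

### 4.3 The Exchange Lemma

**Lemma 4.** *Let $\prec_1,\prec_2,\prec_3$ be linear orders on $G$ with level functions $\ell_1,\ell_2,\ell_3$. Suppose that $x+y=g$ and*
$$\ell_1(x)+\ell_2(y)+\ell_3(g)>t.$$
*Then there are $x'\preceq_1x$, $y'\preceq_2y$, and $g'\preceq_3g$ such that $x'+y'=g'$ and*
$$\ell_1(x')+\ell_2(y')<\ell_1(x)+\ell_2(y).\tag{7}$$

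*Proof.* Apply Lemma 3(2) to $x$, $y$, and $g$, each in its own order. We obtain elements
$$\mu_1=\sum_{x'}a_{x'}[x']\in J_{\ell_1(x)},\qquad\mu_2=\sum_{y'}b_{y'}[y']\in J_{\ell_2(y)},\qquad\mu_3=\sum_{g'}c_{g'}[g']\in J_{\ell_3(g)}$$
with $a_x=b_y=c_g=1$. By (5), $\mu_1\mu_2\bar\mu_3=0$. Taking the coefficient of $[0]$ in this product gives
$$\sum_{x'+y'=g'}a_{x'}b_{y'}c_{g'}=0.$$
The triple $(x,y,g)$ contributes $1$ to the sum. Hence some other triple $(x',y',g')$ with $x'+y'=g'$ also contributes a nonzero term.

By Lemma 3(2), we have $g'\preceq_3g$. Moreover, either $x'=x$, or $x'\prec_1x$ and $\ell_1(x')<\ell_1(x)$. The same alternative holds for $y'$. We cannot have both $x'=x$ and $y'=y$, because then also $g'=g$. This proves (7). ∎

## 5 Proof of Theorem 1

We first prove a more general statement, in which the subgroup is a parameter.

**Theorem 4.** *Let $q$ be a prime power and $t\ge1$. Let $G$ be an Abelian group of order $N$ with a subgroup $K\cong\mathbb Z_q^t$, given by a basis. Then the tropical convolution over $G$ can be computed deterministically with*
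$$O\Bigl(t\cdot\bigl(\lambda_q^{2t}N^2+q^{(\omega-1)t}N+N\log N\bigr)\Bigr)\tag{8}$$
*operations. The hidden constant depends only on the matrix multiplication algorithm.*

We describe the algorithm, then bound its cost, and finally choose $K$ to obtain Theorem 1.

### 5.1 The Algorithm

Let $\prec_1$ and $\prec_2$ list $G$ in nondecreasing order of $\alpha$ and of $\beta$, respectively, with ties broken arbitrarily. Let $\ell_1$ and $\ell_2$ be their level functions. For $0\le s\le2t$, define
$$\gamma_s(g)=\min\{\alpha(x)+\beta(y)\colon x+y=g,\ \ell_1(x)+\ell_2(y)\le s\},$$
where the minimum of the empty set is $+\infty$. Then $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{2t}=\alpha\star\beta$.

The next lemma uses only $\gamma_{s-1}$ to find the positions where $\gamma_s$ can differ from it. This is where the strict inequality (7) is needed.

**Lemma 5.** *Let $1\le s\le2t$. Let $\prec_3$ list $G$ in nonincreasing order of $\gamma_{s-1}$, with ties broken arbitrarily, and let $\ell_3$ be its level function. Then*
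$$\gamma_s(g)=\gamma_{s-1}(g)\qquad\text{whenever }\ \ell_3(g)>t-s.$$
*In particular, $\gamma_t=\alpha\star\beta$.*

*Proof.* Suppose that $\ell_3(g)>t-s$ and $\gamma_s(g)<\gamma_{s-1}(g)$. Then $\gamma_s(g)$ is finite, and a pair $(x,y)$ attaining it satisfies $\ell_1(x)+\ell_2(y)=s$. Lemma 4 gives $x'\preceq_1x$, $y'\preceq_2y$, and $g'\preceq_3g$ with $x'+y'=g'$ and $\ell_1(x')+\ell_2(y')\le s-1$. Consequently,
$$\gamma_{s-1}(g)\le\gamma_{s-1}(g')\le\alpha(x')+\beta(y')\le\alpha(x)+\beta(y)=\gamma_s(g).$$
The first inequality holds because $g'\preceq_3g$, the second by the definition of $\gamma_{s-1}$, and the third by the choice of $\prec_1$ and $\prec_2$. This contradicts our assumption.

For $s>t$, every $g$ satisfies $\ell_3(g)>t-s$. Hence $\gamma_t=\gamma_{t+1}=\dots=\gamma_{2t}$. ∎

**Algorithm 1** (tropical convolution over $G$). A witness is stored with every finite value.

1. Sort $G$ by $\alpha$ and by $\beta$. Compute $\ell_1$ and $\ell_2$, and list the elements of each level.
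2. Put $s_0=\lfloor2t/3\rfloor$. Compute $\gamma_{s_0}$ by enumerating all pairs $(x,y)$ with $\ell_1(x)+\ell_2(y)\le s_0$.
3. For $s=s_0+1,\dots,t$:
   - (a) Sort $G$ in nonincreasing order of $\gamma_{s-1}$. Compute the set $E_s$ of elements whose level in this order is at most $t-s$.
   - (b) For $g\notin E_s$, put $\gamma_s(g)=\gamma_{s-1}(g)$.
   - (c) For $g\in E_s$, inspect all pairs $(x,g-x)$ with $\ell_1(x)\le s/2$ and all pairs $(g-y,y)$ with $\ell_2(y)\le s/2$. Set $\gamma_s(g)$ to the least cost of an inspected pair whose levels add up to at most $s$.
4. Return $\gamma_t$.

Steps 3(b) and 4 are correct by Lemma 5. Step 3(c) is correct because, if two levels add up to at most $s$, then one of them is at most $s/2$.

### 5.2 Estimating the Number of Operations

*Proof of Theorem 4.* Steps 1 and 3(a) sort $G$ and apply Lemma 3(3) a total of $O(t)$ times. Together with Step 3(b), they take $O\bigl(t(N\log N+Nq^{(\omega-1)t})\bigr)$ operations.

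By Lemma 3(1) and Lemma 2, the number of pairs enumerated in Step 2 is at most
$$\sum_{i=0}^{s_0}D_iD_{s_0-i}\le64(s_0+1)\lambda_q^{2t}N^2.$$

In Step 3(c), we have $|E_s|\le D_{t-s}$, and at most $2D_{\lfloor s/2\rfloor}$ pairs are inspected for each $g\in E_s$. Since $s>2t/3$,
$$(t-s)+\lfloor s/2\rfloor\le t-s/2\le2t/3.$$
By Lemma 2, each of the at most $t$ iterations therefore inspects at most $128\lambda_q^{2t}N^2$ pairs. Each pair costs $O(1)$ operations. Adding these bounds gives (8). ∎

### 5.3 Putting Things Together

*Proof of Theorem 1(1).* If $r\le2$, use the quadratic algorithm. Otherwise, find a prime $p$ that divides the orders of $r$ elements of the given basis. Suitable multiples of these elements form a basis of a subgroup $\mathbb Z_p^r$. Let $K$ be generated by $t=\lfloor0.45r\rfloor$ of them, and apply Theorem 4 with $q=p$ and $\omega=3$.

By Lemma 2,
$$\lambda_p^{2t}=O\bigl((27/32)^{0.3r}\bigr)=O(1.052^{-r}).$$
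Since $2^r\le p^r\le N$, we also have
$$p^{2t}N\le N^{1.9}\le N^2/2^{0.1r}\le N^2/1.07^{\,r},$$
and $N\log N=O(N^{1.9})$. Hence (8) is $O(rN^2/1.052^{\,r})=O(N^2/1.05^{\,r})$. The bound in terms of $m$ follows from $r\ge\log_2N/\log_2m$ and $\log_21.05>0.07$. ∎

*Proof of Theorem 1(2).* Let $G=\mathbb Z_q^r$. Put $\xi=1/(\omega-1+\sigma_q)<1$, and let $K$ be spanned by the first $t=\lceil\xi r\rceil$ coordinates. Since $\lambda_q^2=q^{-\sigma_q}$ and $q$ is fixed,
$$\lambda_q^{2t}N^2\le N^{2-\sigma_q\xi},\qquad q^{(\omega-1)t}N=O\bigl(N^{1+(\omega-1)\xi}\bigr).$$
Both exponents are equal to $e_q$, so (8) is $O(N^{e_q}\log N)$.

The numerical values follow by substituting into (3) the values of $\tau$ listed in Table 2. For example, $\sigma_2\ge\frac23\log_2\frac{32}{27}>0.1634$, which gives $e_2<1.8936$ for $\omega=2.372$. ∎

*Table 2. Exponents for $G=\mathbb Z_q^r$.*

| $q$ | $\tau$ | $\sigma_q$ | $e_q$ for $\omega=2.372$ | $e_q$ for $\omega=3$ |
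|---|---|---|---|---|
| 2 | $1/2$ | $>0.1634$ | $<1.894$ | $<1.925$ |
| 3 | $(3/5)^2$ | $>0.1549$ | $<1.899$ | $<1.929$ |
| 4 | $(2/3)^3$ | $>0.1475$ | $<1.903$ | $<1.932$ |
| 5 | $(7/10)^4$ | $>0.1415$ | $<1.907$ | $<1.934$ |

## Appendix A. Proof of Proposition 1

We may assume that $r\ge1$.

**Upper bound.** Use the levels defined by a subgroup $K\cong\mathbb Z_p^r$, so that $t=r$. By Lemma 4, the three levels of an undominated triple add up to at most $r$. Two of them then add up to at most $s_0=\lfloor2r/3\rfloor$, and the two corresponding elements determine the triple. By Lemmas 2 and 3,
$$\Pi(G)\le3\sum_{i=0}^{s_0}D_iD_{s_0-i}\le192\,(r+1)\,(27/32)^{2r/3}N^2.$$
Since $(32/27)^{2/3}>1.119$, this is $O(N^2/1.11^{\,r})$. For $N=2^r$, it is $O(N^{1.837})$.

**Lower bound.** Write $G=\mathbb Z_{n_1}\oplus\dots\oplus\mathbb Z_{n_r}$, and let $\iota$ be the injective map from the proof of Theorem 2. Let $\prec_1$ and $\prec_2$ list $G$ in increasing order of $\iota$, and let $\prec_3$ list it in decreasing order.

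Every triple with $x+y=g$ satisfies $\iota(x)+\iota(y)-\iota(g)\ge0$. Equality holds exactly when $x_i+y_i<n_i$ for all $i$. A triple with equality is undominated, since any other triple dominating it would make this expression negative. The number of such triples is
$$\prod_{i=1}^r\frac{n_i(n_i+1)}2\ \ge\ N^2/2^r.$$
For $G=\mathbb Z_2^r$, it equals $3^r=N^{\log_23}$. ∎
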